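# THE SIZE OF LEAST ELEMENT REPRESENTATIONS BY SPARSE Z-FUNCTIONS AND M-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We ask how large a nonlinear Z-function must be if one coordinate of its least complementary solution is to equal the optimal value of a given problem. The data enter monotonically, as demands do, and each of the $m$ inequalities is continuous and involves at most $k$ variables. Suppose that the representation is exact on the unit cube. It is shown that for every set partitioning problem it can then be replaced by a $(\max,+)$ or $(\min,+)$ formula, whose length is quasi-polynomial when $k$ is fixed. The assignment and traveling salesman problems require $m\ge 2^{n-k}/n^{O(1)}$, and optimization over $d$-valued variables on any graph of treewidth $w\ge2$ requires $m\ge 2^{-k}d^{w+1}$. For fixed $k$, dynamic programming attains these bounds up to polynomial factors. If exactness is dropped, Z-functions of linear size approximate every nonnegative continuous isotone function. In contrast, M-functions with fixed $k$ need $\exp(n^{1/3-o(1)})$ inequalities to approximate the maximum assignment within a constant factor. An application to input–output systems with competing industries is given.

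## 1. Introduction

Let $f:\mathbf R^s_+\to\mathbf R^s$ be a continuous Z-function, that is, let $f_i$ be nonincreasing in $x_j$ whenever $j\ne i$. Tamir [29] proved that if the inequalities

$$x\ge0,\qquad f(x)+q\ge0 \tag{1}$$

have a solution, then they have a least one, and that it satisfies

$$x^T(f(x)+q)=0. \tag{2}$$

If $f$ is an M-function, meaning that in addition $f(x)\le f(y)$ implies $x\le y$, then (1)–(2) has no other solution.

These results extend the linear theory of Cottle and Veinott [8]. Mangasarian [20] and Cottle and Pang [7] widened that theory in another direction, by passing to new variables. In this paper we ask what can be reached when arbitrary nonlinearities and arbitrary auxiliary variables are both allowed. Given the optimal value $F(c)$ of a problem with data $c$, we look for a small system of the form (1), with $c$ in the role of the demand $-q$, whose least solution has $F(c)$ as its first coordinate.

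Such systems include nonlinear Leontief models, the optimality equations of discounted Markov decision processes and turn-based games, and every recursion built from continuous isotone operations. Cycles are allowed, and there may be many complementary solutions. We bound by $k$ the number of variables in each inequality, since otherwise the single inequality $x_1\ge F(c)$ would suffice.

For representations that are exact on the unit cube we prove three results.

- For every set partitioning problem and fixed $k$, nonlinearity and cycles save at most a quasi-polynomial amount over a formula made of maxima (or minima) and sums (Theorem 3.3).
- The $n\times n$ assignment problem needs at least $2^{-k}\binom n{\lfloor n/2\rfloor}$ inequalities, and the asymmetric traveling salesman problem needs at least $1/n$ times as many. Thus the base $2$ in the recursion of Bellman [3] and Held and Karp [12] cannot be lowered by any such system with $k=o(n)$ (Theorem 3.4).
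- For fixed $k$, nonserial dynamic programming [4] is optimal on every graph of treewidth at least two, up to a factor proportional to the number of edges (Theorem 3.5).

Approximation separates the two classes of [29]. A Z-function of linear size can reproduce any nonnegative isotone function on any finite set of data (Theorem 4.1). An M-function with fixed $k$ needs size $\exp(n^{1/3-o(1)})$ to approximate the maximum assignment within a constant factor, even on $0$–$1$ data (Theorem 4.3). All these bounds concern systems in which the data enter monotonically. They are not bounds on general algorithms.

The closest earlier results concern acyclic recursions. Jerrum and Snir [15] counted the operations that $(\min,+)$ recursions need for the assignment and traveling salesman problems. Hertrich and Stargalla [13] obtained exponential bounds when multiplication by positive constants is also allowed. Bounds in terms of treewidth are due to Korhonen [19] for $(\max,+)$ recursions, and to Komarath, Pandey and Rahul [18], with the exponent $w+1$, for monotone arithmetic circuits. These arguments use the algebra of the permitted operations, and a single extra operation can change the answer. Minimum spanning trees require exponentially many $(\min,+)$ operations [16], but only $O(n^3)$ operations once $\max$ is admitted [17]. We know of no earlier bound with base $2$ for the assignment problem even for acyclic $(\min,\max,+)$ recursions.

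Pudlák [23] and Haken and Cook [11] treated acyclic circuits with arbitrary isotone gates on $0$–$1$ data. Theorem 4.1 shows that no argument using only finitely many prescribed data vectors can give our bounds for Z-functions. Our proof instead pieces together the least solutions for nearby real data into a feasible vector that contradicts minimality. The result on M-functions does use the method of Razborov [25], together with a sunflower argument of Cavalar, Göös, Riazanov, Sofronova and Sokolov [6].

## 2. Definitions and preliminary results

Let $E$ be a set of $N$ indices and let $C=[0,1]^E$ be the set of data vectors. The unknowns form a vector $x\in\mathbf R^s_+$, and we write $z=(x,c)$. A *coordinate* is either an unknown or a datum. The vector of ones is denoted by $\mathbf 1$.

**Definition 2.1.** A *Z-system of size $m$ and order $k$* is a list of inequalities

$$g_t(x,c)\ge0,\qquad t=1,\dots,m, \tag{3}$$

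with the following properties.

(a) Each $g_t$ is continuous on $\mathbf R^s_+\times C$ and depends only on a set $S_t$ of at most $k$ coordinates, called its *scope*.

(b) One unknown in $S_t$ is designated the *head* of inequality $t$, and $g_t$ is nonincreasing in every other coordinate.

(c) For every $c\in C$, (3) has a solution $x\ge0$.

Only continuity is assumed about the dependence of $g_t$ on its head. An unknown that heads no inequality may be set to zero and deleted. We therefore assume that every unknown is a head, so that $s\le m$.

Let $f_i(x;c)$ be the minimum of the functions $g_t$ with head $x_i$. Then $f(\cdot\,;c)$ is a continuous Z-function. Conversely, (1) has the form (3) when each $q_i$ is a constant or the negative of a datum. We shall repeatedly use the following consequence of (b):

$$y\le z\text{ on }S_t,\text{ with equality at the head}\quad\Longrightarrow\quad g_t(y)\ge g_t(z). \tag{4}$$

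**Lemma 2.2.** *For every $c\in C$ a Z-system has a least solution $x(c)$, which is a complementary solution for $f(\cdot\,;c)$. Each coordinate of $x(c)$ is isotone and lower semicontinuous in $c$.*

**Proof.** The first statement is [29, Corollary 3.3]. If $c\le c'$, then $x(c')$ is feasible for $c$, so $x(c)\le x(c')$. If $c^\nu\to c$, the vectors $x(c^\nu)$ are bounded by $x(\mathbf 1)$. Each of their cluster points is feasible for $c$, and hence is at least $x(c)$. ∎

We put $z(c)=(x(c),c)$.

**Definition 2.3.** A Z-system *represents* $F:C\to\mathbf R_+$ if $x_1(c)=F(c)$ for all $c\in C$.

For example, consider a recursion, cyclic or not, made of $m$ continuous isotone operations $\mathbf R^2_+\to\mathbf R_+$ and having a fixed point for every $c$. Replacing each equation by an inequality gives a Z-system of size $m$ and order $3$, whose least solution is the least fixed point. Long sums, maxima and minima can be split by auxiliary unknowns. In particular, a feasible system defined by a Z-matrix can be written with order $3$ and with size proportional to the number of rows and nonzero entries.

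**Definition 2.4.** Let $\Omega$ be a nonempty finite set, and let a nonempty set $A_e\subseteq\Omega$ be given for each $e\in E$. A *partitioning* is a set $\sigma\subseteq E$ such that the sets $A_e$, $e\in\sigma$, partition $\Omega$. The two *value functions* of a nonempty family $\mathcal F$ of partitionings are

$$F(c)=\max_{\sigma\in\mathcal F}\sum_{e\in\sigma}c_e\qquad\text{and}\qquad F(c)=\min_{\sigma\in\mathcal F}\sum_{e\in\sigma}c_e . \tag{5}$$

If $\mathcal F$ contains all partitionings, we speak of a *set partitioning problem*. A partitioning $\sigma$ *respects* a partition $P$ of $\Omega$ if each $A_e$, $e\in\sigma$, lies in one block of $P$.

In the assignment problem, $\Omega$ consists of $n$ rows and $n$ columns. For $e=(i,j)$, the set $A_e$ consists of row $i$ and column $j$. The partitionings are the permutations.

## 3. The partition lemma and the main results

In the next two lemmas, $F$ is either value function of a family $\mathcal F$, and a Z-system of size $m$ and order $k$ representing $F$ is given.

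**Lemma 3.1.** *There are partitions $P_i$ of $\Omega$, one for each coordinate $i$, and sets of coordinates $I(\sigma)$, one for each $\sigma\in\mathcal F$, with the following properties.*

(a) *For a datum $e$, the blocks of $P_e$ are $A_e$ and, if it is nonempty, $\Omega\setminus A_e$. Moreover, $e\in I(\sigma)$ if and only if $e\in\sigma$.*

(b) *The partitioning $\sigma$ respects $P_i$ for every $i\in I(\sigma)$.*

(c) *For no $\sigma\in\mathcal F$ can one choose blocks $B_i\in P_i$, $i\in I(\sigma)$, such that*

$$B_e\ne A_e\quad(e\in\sigma),\qquad \bigcap_{i\in S_t\cap I(\sigma)}B_i\ne\emptyset\quad(t=1,\dots,m). \tag{6}$$

An intersection over no indices is taken to be $\Omega$. Note that the partitions $P_i$ do not depend on $\sigma$.

**Proof.** For $\pi$ in the open box $(0,1/|\Omega|)^\Omega$ define data $c(\pi)$ by

$$c(\pi)_e=\sum_{a\in A_e}\pi_a .$$

These numbers lie strictly between $0$ and $1$, and they give all partitionings the same value. Let $c^\sigma(\pi)$ agree with $c(\pi)$ on $\sigma$. Outside $\sigma$, let it equal $0$ if $F$ is a maximum and $1$ if $F$ is a minimum. Then

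$$F(c(\pi))=F(c^\sigma(\pi))=\sum_{a\in\Omega}\pi_a . \tag{7}$$

Denote the two vectors $z(c(\pi))$ and $z(c^\sigma(\pi))$ by $\underline z^\sigma(\pi)\le\overline z^\sigma(\pi)$. The vector $z(c^\sigma(\pi))$ is the lower one for a maximum and the upper one for a minimum. Both vectors satisfy (3). By Lemma 2.2 both are isotone and lower semicontinuous in $\pi$.

We claim that there is a nonempty open sub-box $U$ on which every pair $(i,\sigma)$ satisfies one of the alternatives

$$\underline z^\sigma_i(\pi)=\overline z^\sigma_i(\pi)\qquad\text{for all }\pi\in U, \tag{8}$$

$$\underline z^\sigma_i(\pi)<\overline z^\sigma_i(\pi')\qquad\text{for all }\pi,\pi'\in U. \tag{9}$$

Both alternatives pass to sub-boxes, so the finitely many pairs can be treated one at a time. Suppose that (8) fails at a point $\pi^0$ of the current box. By lower semicontinuity, $\overline z^\sigma_i>\underline z^\sigma_i(\pi^0)$ on a neighborhood of $\pi^0$. Choose an open sub-box that lies in this neighborhood and below $\pi^0$. On it $\underline z^\sigma_i\le\underline z^\sigma_i(\pi^0)$ by isotonicity, so (9) holds. This proves the claim.

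Let $I(\sigma)$ be the set of coordinates satisfying (8). It contains the output $x_1$ by (7), and it contains a datum $e$ exactly when $e\in\sigma$.

Fix $\pi\in U$. Let $\pi^a$ be obtained from $\pi$ by subtracting $\eta$ from coordinate $a$, where $\eta>0$ is so small that $\pi^a\in U$ for all $a\in\Omega$. Put $z^a=z(c(\pi^a))$. Place $a$ and $b$ in the same block of $P_i$ if and only if $z^a_i=z^b_i$.

Property (a) is immediate. If $a,b\in A_e$ for some $e\in\sigma$, then $c^\sigma(\pi^a)=c^\sigma(\pi^b)$. By (8), $z^a_i=z^b_i$ for all $i\in I(\sigma)$. This proves (b).

To prove (c), suppose that blocks satisfying (6) exist for some $\sigma$. Define a nonnegative vector $y$ by

$$y_i=\begin{cases}z^a_i\ \text{ for any }a\in B_i,& i\in I(\sigma),\\[2pt] \underline z^\sigma_i(\pi),& i\notin I(\sigma).\end{cases}$$

For $i\in I(\sigma)$ we have $z^a_i\le z_i(c(\pi))=\underline z^\sigma_i(\pi)$. Hence $y\le\underline z^\sigma(\pi)$. For $e\in\sigma$ the block $B_e$ misses $A_e$, so $y_e=c(\pi)_e$. Thus $y$ and $\underline z^\sigma(\pi)$ have the same data.

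We check that $y$ satisfies each inequality $t$. If the head is not in $I(\sigma)$, then (4) gives $g_t(y)\ge g_t(\underline z^\sigma(\pi))\ge0$.

If the head is in $I(\sigma)$, choose $a$ in the intersection in (6). By (8), $y_i=z^a_i=\overline z^\sigma_i(\pi^a)$ for $i\in S_t\cap I(\sigma)$. By (9), $y_i<\overline z^\sigma_i(\pi^a)$ for the other $i\in S_t$. Now (4) gives $g_t(y)\ge g_t(\overline z^\sigma(\pi^a))\ge0$.

So $y$ is feasible for data at which $F$ equals $\sum_a\pi_a$. But $y_1=\sum_a\pi_a-\eta$ by (7). This contradicts the minimality of the least solution. ∎

We note that (7) is the only property of $F$ used in this proof.

For a set $J$ of coordinates, let $P_J$ be the coarsest common refinement of the partitions $P_i$, $i\in J$. Let $\mathcal P$ be the collection of all $P_J$ for which $J$ is contained in some scope. Then

$$|\mathcal P|\le2^km. \tag{10}$$

Write $J_t(\sigma)=S_t\cap I(\sigma)$. By Lemma 3.1(b), $\sigma$ respects each $P_{J_t(\sigma)}$.

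**Lemma 3.2.** *Let $\sigma\in\mathcal F$ and let $T\subseteq\Omega$ be nonempty. Suppose that $|A_e\cap T|\le|T|/2$ for all $e\in\sigma$. Then $\sigma$ respects a partition $P\in\mathcal P$ such that $|B\cap T|\le|T|/2$ for all $B\in P$.*

**Proof.** Call a set *large* if it contains more than half of $T$. A partition has at most one large block. If the assertion is false, then each $P_{J_t(\sigma)}$ has a large block $D_t$.

For $i\in J_t(\sigma)$, the partition $P_i$ then has a unique large block $B_i$, and $D_t\subseteq B_i$. Any coordinate of $I(\sigma)$ that lies in no scope is a datum $e\in\sigma$, and for it we take $B_e=\Omega\setminus A_e$. Since no $A_e$ with $e\in\sigma$ is large, these blocks satisfy (6). This contradicts Lemma 3.1. ∎

We can now remove all nonlinear operations other than the maximum, and all cycles, from a representation. A *$(\max,+)$ formula* is an expression built from the data by maxima and sums, without shared subexpressions. Its *length* is the number of occurrences of data. A $(\min,+)$ formula is defined in the same way.

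**Theorem 3.3.** *Let $F$ be the maximum (minimum) value function of a set partitioning problem. If $F$ is represented by a Z-system of size $m$ and order $k$, then $F$ is given by a $(\max,+)$ formula (a $(\min,+)$ formula) of length at most*

$$|\Omega|\,(2^km+N)^{1+\lfloor\log_2|\Omega|\rfloor}.$$

*Conversely, such a formula of length $\Lambda$ gives a representation of order $3$ and size at most $\Lambda$.*

**Proof.** We treat the maximum; the argument for the minimum is identical. Define formulas $\Phi(T)$, $T\subseteq\Omega$, by induction on $|T|$. Let $\Phi(\emptyset)$ be the empty sum. For $T\ne\emptyset$, let $\Phi(T)$ be the maximum of the expressions

$$\sum_{B\in P}\Phi(B\cap T),\qquad P\in\mathcal P,\quad |B\cap T|\le|T|/2\ \text{ for all }B\in P, \tag{11}$$

$$c_e+\Phi(T\setminus A_e),\qquad A_e\subseteq T,\quad |A_e|>|T|/2. \tag{12}$$

An expression with an undefined term is omitted, and $\Phi(T)$ is undefined if no expression remains.

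Distributing sums over maxima writes $\Phi(T)$ as a maximum of sums $\sum_{e\in\tau}c_e$, in each of which the sets $A_e$, $e\in\tau$, partition $T$. We claim that every subset $\tau$ of a partitioning $\sigma$ occurs in this way in $\Phi(T)$, where $T=\bigcup_{e\in\tau}A_e$.

This is clear for $T=\emptyset$. If $|A_e|>|T|/2$ for some $e\in\tau$, use (12) and induction. Otherwise Lemma 3.2 gives a partition $P$ that qualifies for (11) and is respected by $\sigma$. Each $B\cap T$ is then a union of sets $A_e$, $e\in\tau$, and induction applies again. The claim follows. Since $\mathcal F$ contains all partitionings, $\Phi(\Omega)=F$.

Put $M=2^km+N$. We show by induction on $j$ that $\Phi(T)$ has length at most $|T|M^j$ when $|T|<2^j$. The case $j=0$ is trivial. Every argument of $\Phi$ in (11) and (12) has at most $|T|/2$ elements. So each of these expressions has length at most $|T|M^{j-1}$, and by (10) there are at most $M$ of them. Taking $T=\Omega$ gives the bound.

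For the converse, use one inequality for each binary operation of the formula, or a single inequality if $\Lambda=1$. ∎

The repeated halving is the device used by Hyafil [14] for arithmetic circuits; Lemma 3.2 makes it available without any algebraic structure. The theorem does not extend to arbitrary $0$–$1$ optimization problems, as the spanning tree problem shows [16, 17].

For particular problems a single application of the lemmas gives nearly exact bounds.

**Theorem 3.4.** *Let $\mathcal F$ be a nonempty set of permutations of $\{1,\dots,n\}$, $n\ge2$. Let $F(c)$ be the maximum, or the minimum, of $\sum_ic_{i\sigma(i)}$ over $\sigma\in\mathcal F$. Every Z-system of order $k$ representing $F$ has size*

$$m\ \ge\ \frac{|\mathcal F|}{2^k\,\lfloor n/2\rfloor!\,\lceil n/2\rceil!}.$$

*In particular, $m\ge2^{-k}\binom n{\lfloor n/2\rfloor}$ for the assignment problem, and $m\ge2^{-k}n^{-1}\binom n{\lfloor n/2\rfloor}$ for the asymmetric traveling salesman problem.*

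**Proof.** Apply Lemma 3.2 with $T=\Omega$, the set of $2n$ rows and columns. Every $\sigma\in\mathcal F$ respects some $P\in\mathcal P$ whose blocks have at most $n$ elements.

If a permutation respects such a $P$, then the $j$th block consists of $n_j\le n/2$ rows and equally many columns. Exactly $\prod_jn_j!$ permutations respect $P$. The vector $(n_j)$ is majorized by $(\lceil n/2\rceil,\lfloor n/2\rfloor,0,\dots,0)$, and the factorial is log-convex. Hence $\prod_jn_j!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!$, and (10) gives the bound. The two special cases have $|\mathcal F|=n!$ and $|\mathcal F|=(n-1)!$. ∎

Recursion over subsets [3, 12] gives representations of order $3$ with sizes $O(n2^n)$ and $O(n^22^n)$, respectively. Thus for $3\le k=o(n)$ the least size is $2^{n+o(n)}$ for both problems.

Next let $H$ be a simple graph without isolated vertices. A variable $\xi_v\in\{1,\dots,d\}$ is attached to each vertex, and a table of $d^2$ data to each edge. Put

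$$F_H(c)=\max_\xi\sum_{uv\in E(H)}c_{uv}(\xi_u,\xi_v).$$

We use a theorem of Seymour and Thomas [28]. If $H$ has treewidth $w$, then each set $X$ of at most $w$ vertices can be assigned the vertex set $\beta(X)$ of a component of $H-X$ in such a way that

$$X\subseteq Y,\quad|Y|\le w\quad\Longrightarrow\quad\beta(Y)\subseteq\beta(X). \tag{13}$$

**Theorem 3.5.** *Let $H$ have treewidth $w\ge2$, and let $d\ge2$. Every Z-system of order $k$ representing $F_H$ has size $m\ge2^{-k}d^{w+1}$. There is a representation of order $3$ and size $O(|E(H)|\,d^{w+1})$. The same statements hold with a minimum in place of the maximum.*

**Proof.** For the upper bound, eliminate the vertices in an order of width $w$, as in [4]. Each original or generated table is added once into a table with at most $d^{w+1}$ entries. Each elimination takes at most $d^{w+1}$ binary maxima.

For the lower bound we first put $F_H$ in the form (5). Let $\Omega$ consist of the edges of $H$ and of all quadruples $(h,h',v,j)$, where $h\ne h'$ are edges with common end $v$ and $1\le j\le d$. A datum is a pair $e=(h,\alpha)$, where $\alpha$ assigns values to the ends of the edge $h$. Let $A_e$ consist of

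- the edge $h$;
- all quadruples $(h,h',v,j)$ with $j=\alpha_v$;
- all quadruples $(h',h,v,j)$ with $j\ne\alpha_v$.

An assignment $\xi$ selects one datum at each edge. The quadruple $(h,h',v,j)$ is covered from $h$ if $\xi_v=j$, and from $h'$ otherwise. So the selected data form a partitioning $\sigma(\xi)$. We take these partitionings as $\mathcal F$.

For a partition $P$ of $\Omega$, let $\partial P$ be the set of vertices incident with two edges that lie in different blocks. Suppose that $\sigma(\xi)$ respects $P$, and that edges $h,h'$ at $v$ lie in different blocks. Then $\xi_v$ is the only $j$ for which $(h,h',v,j)$ lies in the block of $h$. Thus $P$ determines $\xi$ on $\partial P$, and at most a fraction $d^{-|\partial P|}$ of the assignments respect $P$.

Suppose that $2^km<d^{w+1}$. By (10), some $\sigma=\sigma(\xi)$ respects no $P\in\mathcal P$ with $|\partial P|>w$. Hence $|\partial P_{J_t(\sigma)}|\le w$ for all $t$. If $i\in J_t(\sigma)$, then $\partial P_i\subseteq\partial P_{J_t(\sigma)}$. For a datum $e=(h,\alpha)$, the only edge in $A_e$ is $h$, so $\partial P_e$ is contained in the set $X_h$ of the two ends of $h$. Therefore $|\partial P_i|\le w$ for every $i\in I(\sigma)$.

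For such an $i$, the set $\beta(\partial P_i)$ is connected and avoids $\partial P_i$. The edges meeting it therefore lie in a single block of $P_i$. There is at least one such edge, and we call this block $B_i$.

By (13), any edge meeting $\beta(\partial P_{J_t(\sigma)})$ belongs to $B_i$ for all $i\in J_t(\sigma)$. Also by (13), for $e=(h,\alpha)\in\sigma$, any edge meeting $\beta(X_h)$ belongs to $B_e$. Such an edge differs from $h$, so $B_e\ne A_e$. Thus (6) holds, contrary to Lemma 3.1. ∎

## 4. Approximation by Z-functions and M-functions

The box $U$ in Lemma 3.1 depends on the system, so the proof needs exactness on a continuum of data. The next result shows that this cannot be avoided. It exploits the fact that a Z-function need not be diagonally isotone.

**Theorem 4.1.** *Let $F:C\to\mathbf R_+$ be isotone, and let $D\subseteq C$ be a finite set containing $\mathbf 1$. There is a piecewise linear Z-system with two unknowns, size $N+1$ and order $2$ for which*

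$$x_1(c)=\min\{F(b):b\in D,\ b\ge c\}\qquad(c\in C).$$

*In particular, $x_1=F$ on $D$. If $F$ is continuous, such systems approximate it uniformly to any accuracy.*

**Proof.** List $D$ as $b^1,\dots,b^R$, with $F(b^1)\le\dots\le F(b^R)$. Define $h:\mathbf R_+\to C$ by putting $h(3j-2)=b^j$ for $j=1,\dots,R$, putting $h=0$ at all other nonnegative integers, and interpolating linearly. Let $\theta$ be a nondecreasing piecewise linear function equal to $F(b^j)$ on $[3j-3,3j-1]$. Consider the system

$$h_e(x_2)-c_e\ge0\quad(e\in E),\qquad x_1-\theta(x_2)\ge0 .$$

The first $N$ inequalities have head $x_2$, and the last has head $x_1$.

Let $j$ be the first index with $b^j\ge c$. The value $x_2=3j-2$ is feasible. If $0\le x_2<3j-3$, then $h(x_2)\le b^i$ for some $i<j$, so $x_2$ is not feasible. Hence $x_2(c)\in[3j-3,3j-2]$ and $x_1(c)=F(b^j)$. For the last statement, take $D$ to be a fine grid. ∎

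Rosenbloom [26] found a related effect in acyclic circuits with real gates, for the special class of slice functions.

We now show that uniqueness of the complementary solution rules out such constructions. Razborov's method normally replaces the gates of a circuit one after another by simple approximations. Here there is no first gate, so we obtain all the approximations at once from Tarski's theorem [30]. Uniqueness then allows them to be compared with the true solution from both sides. For Boolean circuits with loops, the relation to Razborov's method was studied by Nakayama and Maruoka [22]. Our contribution is the treatment of cyclic real-valued systems, and no improvement for Boolean circuits is claimed.

We identify $n\times n$ matrices of zeros and ones with bipartite graphs. Let $W$ be a random set containing each of the $2n$ vertices independently with probability $p$, and let $G$ consist of all edges meeting $W$. A nonempty family $\mathcal S$ of matchings is a *flower* with *core* $\tau_0$ if every member properly contains $\tau_0$ and

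$$\Pr[\tau\subseteq G\cup\tau_0\text{ for some }\tau\in\mathcal S]>1-\varepsilon .$$

We use the robust sunflower lemma [1, 24]; see also [2, Theorem 3]. It provides an absolute constant $K_0$ with the following property, for $u\ge2$ and $0<p,\varepsilon\le\frac12$. In any family of at least $(K_0p^{-1}\log(u/\varepsilon))^u$ vertex sets of size $u$ there is a subfamily whose members all properly contain one set $Y$, and for which, with probability greater than $1-\varepsilon$, some member $S$ has $S\setminus Y\subseteq W$.

The next lemma is the argument of [6, Lemma 2], applied to our random graph.

**Lemma 4.2.** *There is an absolute constant $K$ such that, for $j\ge1$ and $0<p,\varepsilon\le\frac12$, any family of at least $(Kjp^{-2}\log^2(2j/\varepsilon))^j$ matchings with $j$ edges contains a flower.*

**Proof.** Label the vertices independently and uniformly with $1,\dots,j$. Keep a matching if the two ends of each edge have the same label and different edges have different labels. This has probability $j!/j^{2j}\ge(\mathrm ej)^{-j}$. Fix a labeling that keeps at least this fraction of the family.

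A kept matching is determined by its vertex set. With $K=\mathrm eK_0^2$, the robust sunflower lemma applies to these vertex sets and gives a subfamily and a set $Y$. Let $\tau_0$ consist of the pairs of equally labeled vertices of $Y$. Every matching of the subfamily properly contains $\tau_0$, and each of its other edges has an end outside $Y$. The subfamily is therefore a flower. ∎

**Theorem 4.3.** *There is an absolute constant $\gamma>0$ with the following property. Let $F$ be the maximum value function of the $n\times n$ assignment problem, $n\ge2$, and let $\rho\ge1$. Suppose that a Z-system of size $m$ and order $k$ satisfies, for every $0$–$1$ matrix $c$:*

(a) *the complementarity problem for $f(\cdot\,;c)$ has only one solution;*

(b) *$F(c)/\rho\le x_1(c)\le F(c)$.*

*Then*

$$\log_2m\ \ge\ \left\lfloor\frac\gamma k\Big(\frac n{\rho^2\log^2n}\Big)^{1/3}\right\rfloor . \tag{14}$$

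Condition (a) holds whenever $f(\cdot\,;c)$ is an M-function [29, Corollary 3.5].

**Proof.** Let $\ell$ be the right side of (14). Suppose that $m<2^\ell$, so that $\ell\ge1$. Put

$$L=k\ell,\qquad p=\frac1{8\rho},\qquad\varepsilon=n^{-9L},\qquad r=KLp^{-2}\log^2(2L/\varepsilon).$$

We have $L^3\rho^2\log^2n\le\gamma^3n$ and $r=O(L^3\rho^2\log^2n)$. A sufficiently small $\gamma$ therefore ensures that

$$1\le L\le pn,\qquad r\le n/(2\mathrm e). \tag{15}$$

*Step 1. A comparison principle.* Let $\bar x=x(\mathbf 1)$, and let $0\le x\le\bar x$. Consider an inequality $t$ with head $x_i$. Let $T^t(x,c)$ be the least $\theta\in[0,\bar x_i]$ such that the inequality holds for all values of its head in $[\theta,\bar x_i]$, the other coordinates being those of $(x,c)$. This number exists by (4) and continuity. It is isotone in $(x,c)$ and depends only on the coordinates in $S_t$ other than the head.

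Let $T_i$ be the maximum of the $T^t$ with head $x_i$. Then $T(\cdot\,,c)$ is an isotone map of $[0,\bar x]$ into itself. At a fixed point we have $f_i\ge0$ for all $i$. If also $x_i>0$, then $f_i=0$, since otherwise continuity would give $T_i<x_i$.

By (a), $x(c)$ is the only fixed point for $0$–$1$ data. Tarski's theorem gives, for such data and $0\le y\le\bar x$,

$$y\le T(y,c)\ \Rightarrow\ y\le x(c),\qquad y\ge T(y,c)\ \Rightarrow\ y\ge x(c). \tag{16}$$

*Step 2. Closed tables.* Let $\mathcal M$ be the set of matchings with at most $L$ edges, and let $Q=|\mathcal M|\le n^{3L}$. A *table* is a real function $\psi$ on $\mathcal M$. For a graph $H$, let $\psi[H]$ be the maximum of $\psi(\tau)$ over all $\tau\in\mathcal M$ contained in $H$. Let $\psi\langle H\rangle$ be the same maximum restricted to $|\tau|\le\ell$.

Call $\psi$ *closed* if, for all $\tau\in\mathcal M$ and all real $\theta$,

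$$\Pr\big(\psi[G\cup\tau]\ge\theta\big)>1-\varepsilon\quad\Longrightarrow\quad\psi(\tau)\ge\theta .$$

If $(\tau,\theta)$ violates this condition, we may round $\theta$ up to a value taken by $\psi$, since this does not change the event. We then raise $\psi(\tau)$ to $\theta$. No new values are created, so after at most $Q^2$ steps we reach a closed table $\psi^*$.

By induction on the steps, $\psi^*$ lies below every closed table that lies above $\psi$. Hence $\psi^*$ is well defined and isotone in $\psi$.

A step changes $\psi[G]$ only if $\tau\subseteq G$ and $\psi[G]<\theta$. In that case $\psi[G\cup\tau]<\theta$, an event of probability less than $\varepsilon$. Therefore

$$\Pr(\psi^*[G]\ne\psi[G])\le Q^2\varepsilon . \tag{17}$$

Given tables $\varphi=(\varphi_1,\dots,\varphi_s)$ with $0\le\varphi_i\le\bar x_i$, define

$$\psi_i(\tau)=T_i(\varphi\langle\tau\rangle,\tau).$$

The map $\varphi\mapsto(\psi_1^*,\dots,\psi_s^*)$ is an isotone map of a product of compact intervals into itself. By Tarski's theorem we may fix $\varphi$ with $\varphi_i=\psi_i^*$ for all $i$.

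*Step 3. The random graph.* By (17), with probability at least $1-mQ^2\varepsilon$ we have, for all $i$,

$$\varphi_i\langle G\rangle\le\varphi_i[G]=\psi_i[G]\le T_i(\varphi\langle G\rangle,G).$$

It follows from (16) and (b) that

$$\Pr\big(\varphi_1\langle G\rangle>F(G)\big)\le mQ^2\varepsilon<n^{-2L}. \tag{18}$$

*Step 4. A perfect matching.* Call $\tau\in\mathcal M$ *prime* for $\varphi_i$ if $\varphi_i(\tau)>\varphi_i(\tau')$ for all proper subsets $\tau'$ of $\tau$. The primes for $\varphi_i$ contain no flower. Indeed, since $\varphi_i$ is closed, its value at the core of a flower is at least its smallest value on the members. By Lemma 4.2 there are fewer than $r^j$ primes with $j$ edges, for $1\le j\le L$.

A random perfect matching contains a given matching of $j$ edges with probability $(n-j)!/n!\le(\mathrm e/n)^j$. By (15), the probability that it contains a prime with more than $\ell$ edges, for some $\varphi_i$, is at most $m\sum_{j>\ell}2^{-j}<1$. Fix a perfect matching $\sigma$ that contains no such prime. An inclusion-minimal matching attaining $\varphi_i[\sigma]$ is prime, so $\varphi_i\langle\sigma\rangle=\varphi_i[\sigma]$ for all $i$.

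Consider an inequality $t$ with head $x_i$. For each other unknown $x_j$ in its scope, choose a subset of $\sigma$ with at most $\ell$ edges that attains $\varphi_j\langle\sigma\rangle$. For each datum in its scope that belongs to $\sigma$, choose that edge. The union $\tau$ of these choices belongs to $\mathcal M$, and

$$\varphi_i\langle\sigma\rangle=\varphi_i[\sigma]\ge\psi_i(\tau)\ge T^t(\varphi\langle\tau\rangle,\tau)=T^t(\varphi\langle\sigma\rangle,\sigma).$$

By (16) and (b), $\varphi_1\langle\sigma\rangle\ge n/\rho$. So some matching $\tau_1$ with at most $\ell$ edges has $\varphi_1(\tau_1)\ge n/\rho$.

*Step 5. The contradiction.* Consider the event that $W$ contains the row ends of $\tau_1$ and at most $4pn$ other vertices. By independence, Markov's inequality and (15), it has probability at least $p^\ell/2\ge n^{-2L}$. On this event $\tau_1\subseteq G$, and

$$F(G)\le|W|\le\ell+4pn\le5pn<n/\rho\le\varphi_1\langle G\rangle .$$

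This contradicts (18). ∎

For fixed $k$ and $\delta>0$, the size is thus $\exp(n^{\Omega(1)})$ even when $\rho=n^{1/2-\delta}$. By Theorem 4.1, $n^2+1$ inequalities suffice with $\rho=1$ once condition (a) is dropped. We have not determined whether the bound of Theorem 3.4 holds for sufficiently accurate approximation by M-functions.

## 5. Application to competing industries

In the nonlinear input–output model of [29], each product is made by one industry, and the least solution minimizes every isotone cost. That paper ends by raising the case in which several industries make the same product. For productive linear technologies with a single primary input, the nonsubstitution theorem [27] reduces this case to the former one: one industry per product can be selected in advance for all nonnegative demands.

For nonlinear technologies one might hope for a weaker reduction, in which the competitive economy is replaced by a somewhat larger fictitious economy, described by a sparse Z-function, with the same minimum cost. We show that in general the replacement must be exponentially larger.

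Let $H$ be a $\Delta$-regular bipartite graph with $n$ vertices on each side. Each edge $e=(i,j)$ is a final product with demand $c_e$. It can be made by two industries, operated at levels $y_e$ and $y'_e$. The first needs a facility $i$, and the second needs a facility $j$. A facility can be shared, so its required capacity is the largest level among its users. Each facility is supplied by one further industry, at one unit of labor per unit of capacity. With all variables nonnegative, the constraints are

$$y_e+y'_e\ge c_e,\qquad u_i\ge\max_{e\ni i}y_e,\qquad v_j\ge\max_{e\ni j}y'_e . \tag{19}$$

There are $2(\Delta+1)n$ industries. Each makes one product, and at most two make the same product. Let $\lambda(c)$ be the minimum of the labor $\sum_iu_i+\sum_jv_j$ subject to (19).

**Corollary 5.1.** *For every $\delta\in(0,1)$ there is a degree $\Delta$ such that, for infinitely many $n$, some economy (19) has the following property. Every Z-system of order $k$ representing $\lambda$ has size at least $2^{-k}(2-\delta)^n$.*

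**Proof.** Eliminating $y$ and $y'$ leaves the constraints $u_i+v_j\ge c_e$ and $u,v\ge0$. By linear programming duality and total unimodularity, $\lambda(c)$ is the largest weight of a matching in $H$.

Let $\mathcal F$ be the set of perfect matchings of $H$. Then $\lambda$ satisfies (7), with $c^\sigma(\pi)$ defined as for a maximum. So Lemmas 3.1 and 3.2 apply. Every perfect matching respects some $P\in\mathcal P$ whose $j$th block has $n_j\le n/2$ vertices on each side.

By [21], for every $\Delta\ge3$ and infinitely many $n$ we can choose $H$ simple, with the second singular value of its biadjacency matrix at most $2\sqrt\Delta$. The number of edges lying within the blocks of such a $P$ is then at most

$$\sum_j\Big(\frac{\Delta n_j^2}n+2\sqrt\Delta\,n_j\Big)\le\Big(\frac\Delta2+2\sqrt\Delta\Big)n .$$

By Brègman's inequality [5], a bipartite graph with positive row degrees $d_i$ has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings. Stirling's formula gives $(d!)^{1/d}\le d/\mathrm e+O(\log(d+1))$. By the inequality of the arithmetic and geometric means, at most $(\Delta/(2\mathrm e)+O(\sqrt\Delta))^n$ perfect matchings respect $P$.

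On the other hand, the theorem of Egorychev and Falikman [9, 10] gives $|\mathcal F|\ge\Delta^nn!/n^n\ge(\Delta/\mathrm e)^n$. Together with (10), this yields

$$2^km\ge\big(2-O(\Delta^{-1/2})\big)^n,$$

and it remains to take $\Delta$ large. ∎

The function $\lambda$ is the value of a linear program of size $O(\Delta n)$. For fixed $k$, least element representations can therefore be exponentially larger than linear programs, whatever continuous nonlinearities they use.
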